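# Tight Regret Lower Bounds for Learning Adversarial MDPs with Upper Occupancy Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of UOB-REPS (Jin et al., 2020), an algorithm for episodic Markov decision processes with adversarial losses, bandit feedback and an unknown transition function. With horizon $L$, $|X|$ states, $|A|$ actions and $T$ episodes, we show that its worst-case regret is $\tilde\Theta(L|X|\sqrt{|A|T}+|X|^3|A|)$, provided this quantity is at most $T$ and $|X|$ exceeds $L$ by a logarithmic factor. The first term is $\sqrt{|X|}$ times the best previous lower bound. The second is missing from the published guarantee, which therefore fails as a finite-time bound. Our lower bound survives any retuning, any valid tightening of the confidence set that treats state-action pairs separately, and any replacement of mirror descent by another deterministic low-regret optimizer.

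## 1 Introduction

In an adversarial Markov decision process (MDP), a learner plays $T$ episodes in a fixed but unknown environment while the losses change arbitrarily. Under bandit feedback it sees only the losses on its own trajectory. Importance weighting is the usual remedy, but the visit probabilities it needs depend on the unknown transition function.

Jin et al. (2020) overcame this with UOB-REPS. The algorithm divides each observed loss by an *upper occupancy bound* (UOB), the largest visit probability allowed by a confidence set, and passes the result to mirror descent. They state a regret bound of $\tilde O(L|X|\sqrt{|A|T})$ for an entrywise confidence set. For the older total variation set, their proof gives only $\tilde O(L|X|^2\sqrt{|A|T})$.

The best known lower bound is $\Omega(L\sqrt{|X||A|T})$, and other algorithms have recently attained that rate (Li and Tsuchiya, 2026; Zhang, 2026). This does not say how UOB-REPS itself performs. Its extra factor might come from a loose analysis, from the tuning, or from a confidence set that is still too large.

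Our main result rules out all three explanations. Below, $\iota$ is a logarithmic factor and lower bounds are capped at $T$.

- For every valid confidence set that is built pair by pair and is no looser than the total variation set, the regret is $\Omega(L|X|\sqrt{|A|T}+|X|^3|A|)$. Retuning gains at most a logarithmic factor.
- The entrywise set attains this bound up to logarithms. For large $T$ its regret is $\Theta(L|X|\sqrt{|A|T\iota})$, so even the logarithm in the published leading term is correct.
- The total variation set has regret $\Theta(|X|^2\sqrt{|A|T\iota})$, so the change of confidence set made by Jin et al. was necessary.

The cubic term has a concrete consequence. With two actions, constant horizon and one fixed loss function, UOB-REPS can have linear regret over $\Theta(|X|^3)$ episodes. Theorem 3 and Lemma 4 of Jin et al. (2020) would limit that regret to $\tilde O(|X|^{5/2})$. Both statements hold as $T\to\infty$ with the other parameters fixed, but neither holds with an absolute constant.

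The first ingredient of our proof is a bound on the size of an arbitrary valid confidence set (Section 3.1). Such a set must keep a large part of a hypercube of alternatives. It is therefore wide in a typical direction, and it must allow some mass to reach states that are never visited.

The second ingredient converts width into regret (Sections 3.2 and 3.3). Width alone is not enough, since underestimating all policies equally does no harm. We place the uncertainty before the decision that matters, so that the learner cannot avoid it, and arrange for it to flatter only the worse choice.

These are lower bounds for a class of algorithms, not minimax bounds. They use the adaptive adversary of Jin et al. (2020). For UOB-REPS with two actions, we show that an oblivious adversary suffices.

### 1.1 Related Work

**Upper bounds.** Zimin and Neu (2013) introduced mirror descent over occupancy measures, and Rosenberg and Mansour (2019) combined it with total variation confidence sets. The estimator of Jin et al. (2020) also uses the implicit exploration of Neu (2015).

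The proof of Lemma 4 in Jin et al. (2020) discards a term that is logarithmic in $T$ but polynomial in $|X|$. Later analyses keep such a term (Jin et al., 2022, 2023); in the latter it is $\tilde O(L|X|^4|A|)$. We claim little novelty for our upper bounds, which follow the original argument and track this term. We are not aware of an earlier proof that the term is needed.

**Minimax rates.** The bound $\Omega(L\sqrt{|X||A|T})$ is due to Jin et al. (2018) and Domingues et al. (2021). Tiapkin et al. (2025) matched its dependence on $|X|$ under full information. Li and Tsuchiya (2026) match it under bandit feedback against oblivious adversaries, up to logarithms and an additive term; see also Zhang (2026).

**Limits of optimism.** The closest earlier idea is that of Osband and Van Roy (2017). They argue through examples that confidence sets built pair by pair are too optimistic by a factor growing with the number of states. Lattimore and Szepesvári (2017) prove that optimistic algorithms are asymptotically suboptimal for linear bandits. Neither work treats loss estimators. Our bound on confidence sets uses two classical tools: a hypercube prior in the style of Assouad, and concentration of measure (McDiarmid, 1989).

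## 2 Problem Formulation

The state space $X$ is partitioned into layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$. The actions are $A=\{1,\dots,|A|\}$, and the transition function $P$ moves from each layer to the next. We call $z=(x,a)$ a *pair* and write $Z_k=X_k\times A$.

In episode $t$ the learner chooses a policy $\pi_t$ and the adversary chooses $\ell_t:X\times A\to[0,1]$. The learner runs $\pi_t$ and observes its trajectory and the losses along it. The adversary knows $P$, the algorithm and all earlier episodes.

Let $q^{Q,\pi}$ give the probabilities of visiting each state, pair and triple $(x,a,x')$ under transition function $Q$ and policy $\pi$. For a set $\mathcal P$ of transition functions, let $\Delta(\mathcal P)$ be the set of all $q^{Q,\pi}$ with $Q\in\mathcal P$. With $q_t=q^{P,\pi_t}$, the regret is
$$R_T=\max_{q\in\Delta(P)}\sum_{t=1}^T\langle q_t-q,\ell_t\rangle .$$
We write $\mathcal R$ for the supremum of $\mathbb E[R_T]$ over all adversaries and all MDPs with the given $L$, $|X|$ and $|A|$.

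**Notation.** Fix $\delta\in(0,1/400]$ and let $\iota=\ln(T|X||A|/\delta)$. The expectation $\mathbb E_t$ conditions on earlier episodes and on $\ell_t$, and $0/0=0$. Throughout we assume
$$L\ge6,\qquad |A|\ge2,\qquad |X|\ge C_0L\iota,\qquad T\ge C_0|X|^2|A|\iota, \tag{1}$$
where $C_0$ is a large absolute constant. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and independent of $C_0$. Up to a constant, the last condition is the range in which the published bound is below the trivial bound $LT$.

### 2.1 Confidence Rules

Give each pair $z$ an independent *tape* $y^z_1,y^z_2,\dots$ of i.i.d. draws from $P(\cdot|z)$. The $j$-th visit to $z$ moves to $y^z_j$. Neither player sees the unread entries.

**Definition 1.** A *confidence rule* maps each $z\in Z_k$ and each sequence $y_{1:N}$ to a nonempty closed convex set $\mathcal C_z(y_{1:N})$ of distributions on $X_{k+1}$. It may depend on the layer sizes, $|A|$, $T$ and $\delta$. It is *admissible* if both of the following hold.

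- For every $P$, with probability at least $0.99$, we have $P(\cdot|z)\in\mathcal C_z(y^z_{1:N})$ for all $z$ and all $0\le N\le T$.
- The $\ell_1$-diameter of $\mathcal C_z(y_{1:N})$ is at most $10\sqrt{|X_{k+1}|\iota/\max\{1,N\}}$.

The first condition forces the set for $N=0$ to be the whole simplex.

Let $\bar p$ be the empirical distribution of $y_{1:N}$. The *entrywise rule* of Jin et al. (2020) keeps those $p$ for which, for every $y$,
$$|p(y)-\bar p(y)|\le\epsilon(y):=2\sqrt{\frac{\bar p(y)\iota}{\max\{1,N-1\}}}+\frac{14\iota}{3\max\{1,N-1\}}.$$
The *total variation rule* of Rosenberg and Mansour (2019) keeps those $p$ with $\|p-\bar p\|_1\le\sqrt{2|X_{k+1}|\iota/\max\{1,N\}}$. Both rules are admissible and fail with probability at most $4\delta$ (Appendix A.1).

### 2.2 UOB Learners

In episode $t$, a *UOB learner* uses the sets $\mathcal C_t(z)=\mathcal C_z(y^z_{1:N_t(z)})$ of an admissible rule. Here $N_t(z)$ is determined by the past and lies between half of and all of the number of earlier visits to $z$. This includes the doubling schedule of UOB-REPS. Let $\mathcal P_t$ be the product of these sets.

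An *optimizer*, which may be any deterministic function of the past, selects $\pi_t$ and $\hat P_t\in\mathcal P_t$. Put $\hat q_t=q^{\hat P_t,\pi_t}$. The upper occupancy bounds and loss estimators are
$$u_t(x)=\max_{Q\in\mathcal P_t}q^{Q,\pi_t}(x),\qquad \hat\ell_t(x,a)=\frac{\ell_t(x,a)\,\mathbb I\{(x,a)\text{ is visited}\}}{u_t(x,a)+\gamma},$$
where $u_t(x,a)=\pi_t(a|x)u_t(x)$ and $\gamma\ge0$. The adversary can compute $\pi_t$ and $u_t$ before choosing $\ell_t$.

Call episode $t$ *covered* if $P\in\mathcal P_{t'}$ for all $t'\le t$. The optimizer has *guarantee* $\hat R\ge0$ if
$$\mathbb E\Big[\max_{q\in\Delta(P)}\sum_{t=1}^T\langle\hat q_t-q,\hat\ell_t\rangle\Big]\le\hat R$$
for every $P$ and every adversary whose losses vanish in uncovered episodes.

Online mirror descent (OMD) starts from the occupancy measure that is uniform on the triples of each layer. It sets
$$\hat q_{t+1}=\arg\min_{q\in\Delta(\mathcal P_{t+1})}\ \eta\langle q,\hat\ell_t\rangle+D(q\|\hat q_t),$$
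where $D$ is the unnormalized KL divergence on triples.

Lemma 13 of Jin et al. (2020) bounds its regret against any $q$ lying in all the feasible sets by $L\ln(|X|^2|A|)/\eta+\eta\sum_{t,z}\hat q_t(z)\hat\ell_t(z)^2$. Apply this to the covered episodes, where $\mathbb E_t[\hat q_t(z)\hat\ell_t(z)^2]\le1$. Thus OMD has guarantee
$$\hat R=L\ln(|X|^2|A|)/\eta+\eta|X||A|T. \tag{2}$$

The *default tuning* is $\eta=\gamma=\sqrt{L\ln(L|X||A|/\delta)/(T|X||A|)}$. By (1), it gives
$$\hat R+\gamma|X||A|T=O\big(\sqrt{L|X||A|T\iota}\big)=O\big(|X|\sqrt{|A|T/C_0}\big). \tag{3}$$
UOB-REPS is OMD with the entrywise rule and the default tuning.

We need three routine facts, proved in Appendix A.2. Write
$$\tilde\ell_t=\mathbb E_t[\hat\ell_t],\qquad d_t^k=\sum_{z\in Z_k}q_t(z)\operatorname{diam}\mathcal C_t(z).$$

**Lemma 2.**

(i) *For any $Q,Q',\pi$ and $x\in X_j$,*
$$|q^{Q,\pi}(x)-q^{Q',\pi}(x)|\le\tfrac12\sum_{k<j}\sum_{z\in Z_k}q^{Q',\pi}(z)\,\|Q(\cdot|z)-Q'(\cdot|z)\|_1 .$$

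(ii) *For $T_0\le T$ and $\tau\in\{1,3/2\}$,*
$$\mathbb E\sum_{t\le T_0}(d_t^k)^\tau=O\big((|X_k||X_{k+1}||A|\iota)^{\tau/2}\,T_0^{1-\tau/2}\big).$$

(iii) *In a covered episode, suppose all actions at $x$ have loss $\ell$. Then $\tilde\ell_t(x,a)\le\ell\,q_t(x)/u_t(x)\le\ell$, and*
$$\sum_a\hat q_t(x,a)\tilde\ell_t(x,a)\ge\ell\,\big(\hat q_t(x)-u_t(x)+q_t(x)\big)-\gamma|A| .$$

## 3 Construction

We build two instances, one for each term of the lower bound. They share their first three layers, whose job is to keep the confidence sets wide.

Let $n=\lfloor|X|/8\rfloor$. Unspecified layers are singletons, except $X_{L-1}$, which holds all remaining states. Unspecified transitions are arbitrary and unspecified losses are zero.

### 3.1 Keeping Confidence Sets Wide

Layer $X_1$ has $n$ states, and every action at $x_0$ leads to a uniformly random one. Let
$$X_2=\{\star\}\cup\big(\{1,\dots,n\}\times\{\pm1\}\big).$$
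All pairs in $Z_1$ have the same transition law $p$. The actions taken in layer 1 therefore have no effect on later layers.

Fix $T_0$ with $n^2|A|\iota\le T_0\le T$, and put $m=\lceil4T_0/(n|A|)\rceil$. Then $2n\iota\le m\le5T_0/(n|A|)$.

Let $W$ be a set of distributions on $X_2$. The tape of $z\in Z_1$ *excludes* $W$ if $\mathcal C_z(y^z_{1:N})\cap W=\emptyset$ for some $N\le m$. The rule *retains $W$ under $p$* if the expected fraction of tapes in $Z_1$ that exclude $W$ is at most $0.02$. The following key lemma is proved in Appendix A.3.

**Lemma 3.** *For every admissible rule the following hold.*

(a) *There are $p$ and $U\subset X_2$ with $p(U)=0$ such that the rule retains $W=\{p':p'(U)\ge\lambda\}$ under $p$, where $\lambda=n/(256m)$.*

(b) *There are $p$ and $F\subset X_2$ with $p(F)\in[\frac14,\frac34]$ such that the rule retains $W=\{p':p'(F)\ge p(F)+\lambda\}$ under $p$, where $\lambda=\frac1{64}\sqrt{n/m}$.*

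*For the total variation rule, (a) holds with $\lambda=\sqrt{n\iota/m}$. For the entrywise rule, (b) holds with $\lambda=\frac1{12}\sqrt{n\iota/m}$.*

A learner could shrink its sets faster by using one action per state. The adversary discourages this as follows.

- A pair in $Z_1$ is *saturated* once it has been visited $m$ times.
- An episode $t\le T_0$ is *live* if it is covered and every state of $X_1$ still has an unsaturated action.
- In a live episode, saturated pairs have loss 1. In all other episodes, every loss in the MDP is zero.

Let $\mathrm{Pen}$ be the learner's expected total loss in layer 1. Call an episode *wide* if it is live and the pairs $z\in Z_1$ with $\mathcal C_t(z)\cap W\ne\emptyset$ have total $q_t$-mass at least $1/2$.

**Lemma 4.** *If the rule retains $W$ under $p$ and $\mathrm{Pen}\le T_0/100$, the expected number of wide episodes is at least $3T_0/4$.*

*Proof.* By a Chernoff bound, the probability that some state of $X_1$ is visited $2T_0/n$ times in the first $T_0$ episodes is at most $ne^{-T_0/(3n)}\le1/T$. Saturating all actions at a state takes at least $4T_0/n$ visits. Hence all of the first $T_0$ episodes are live with probability at least $0.98$.

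Consider a visit, in a live episode, to a pair in $Z_1$ whose current set misses $W$. Either the pair is saturated, or this is one of the first $m$ visits to a pair whose tape excludes $W$. The expected number of such visits is therefore at most
$$\mathrm{Pen}+0.02\,n|A|m\le0.11\,T_0 .$$
A live episode that is not wide produces such a visit with conditional probability at least $1/2$. So the expected number of episodes $t\le T_0$ that are not wide is at most $0.02T_0+0.22T_0$. ∎

### 3.2 The Split Instance

Take $T_0=T$, and take $p,F,\lambda,W$ from Lemma 3(b). Let $X_3=\{v_+,v_-\}$. States in $F$ lead to $v_+$, and the other states of $X_2$ lead to $v_-$. Under every policy, $v_\pm$ is reached with a fixed probability $\mu_\pm\ge1/4$.

Each of the $h=L-5$ layers $X_4,\dots,X_{L-2}$ has three states $s,r_+,r_-$. They form three tracks, and every action stays on its track. At $v_\pm$, action 1 enters track $s$ and all other actions enter track $r_\pm$.

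In a live episode define
$$w_{t,\pm}=u_t(v_\pm)-\mu_\pm\ge0,\qquad w_t=w_{t,+}+w_{t,-}\le1 .$$
The loss is 1 on tracks $r_\pm$ and $1-\zeta_t$ on track $s$, where $\zeta_t=w_t/8$.

The *safe* policy plays action 1 at $v_\pm$, and the *risky* policy plays action 2. Uncertainty about the split inflates the upper occupancy bounds of both risky tracks. It largely cancels on the safe track, where the two branches merge.

### 3.3 The Leak Instance

Take $p,U,\lambda,W$ from Lemma 3(a), and let $X_3=\{s,r_1,\dots,r_n\}$. At each state of $X_2$, action 1 leads to $s$ and every other action leads to a uniformly random $r_j$. In a live episode the loss is $1/2$ at $s$ and 1 at each $r_j$.

Let $\beta=\min\{1,n\lambda\}$. In layer 2, the *safe* policy plays action 1. The *risky* policy plays action 2 with probability $\beta$ and action 1 otherwise.

States in $U$ are never visited, so the confidence set lets them lead anywhere. The mass that might leak into $U$ is then counted $n$ times, once in each $u_t(r_j)$.

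## 4 Analysis

Let
$$\Lambda=\min\big\{T,\ L|X|\sqrt{|A|T}+|X|^3|A|\big\}.$$
We prove the following three theorems under (1).

**Theorem 5.** *There is an absolute constant $c>0$ such that every UOB learner whose optimizer has guarantee $\hat R$ satisfies*
$$\mathcal R\ge c\Lambda-\hat R-\gamma|X||A|T .$$

For OMD, the subtracted terms can be removed under every tuning.

**Theorem 6.** *Suppose also that $T\ge C_0|X|^3|A|\iota$. For OMD with any admissible rule and any $\eta>0$, $\gamma\ge0$ chosen as functions of $(L,|X|,|A|,T,\delta)$,*
$$\mathcal R=\Omega\big(\Lambda/\ln(|X||A|)\big).$$

**Theorem 7.** *Let $\delta\le1/T$, and run OMD with the default tuning.*

(a) *With the entrywise rule, that is, for UOB-REPS,*
$$\Omega\Big(\min\big\{T,\ L|X|\sqrt{|A|T\iota}+|X|^3|A|\big\}\Big)\le\mathcal R\le O\Big(L|X|\sqrt{|A|T\iota}+|X|^3|A|\iota^2\Big).$$

(b) *With the total variation rule,*
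$$\Omega\Big(\min\big\{T,\ |X|^2\sqrt{|A|T\iota}\big\}\Big)\le\mathcal R\le O\big(|X|^2\sqrt{|A|T\iota}\big).$$

(c) *If $|A|=2$, an oblivious adversary forces UOB-REPS to have*
$$\mathbb E[R_T]=\Omega\big(L|X|\sqrt{T\iota}+\min\{T,|X|^3\}\big).$$
*If $T\le2n^3$, it can use the same loss function in every episode.*

To compare with the published statement, take $L=6$, $|A|=2$, $T=2n^3$ and $\delta=1/T$. Condition (1) holds for large $|X|$, and part (c) gives regret $\Omega(|X|^3)$. Theorem 3 of Jin et al. (2020) asserts $R_T=O(L|X|\sqrt{|A|T\iota})$ with probability $1-9\delta$, which would give expected regret $O(|X|^{5/2}\sqrt{\ln|X|})$. Their Lemma 4 asserts a bound of the same order on $\sum_{t,x}(u_t(x)-q_t(x))$. It fails too, by inequality (9) below.

The proof of Theorem 5 plays the true regret against the estimated regret. Let $q^{\rm s}$ and $q^{\rm r}$ be the occupancy measures of the safe and risky policies. With inner products restricted to layers $k\ge3$, define
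$$\mathrm{True}_t=\langle q_t-q^{\rm s},\ell_t\rangle\ge0,\qquad \mathrm{Est}_t=\langle\hat q_t-q^{\rm r},\tilde\ell_t\rangle .$$

In layer 1, let both policies use actions that are unsaturated in the last live episode. These actions never have positive true or estimated loss. Choosing them in hindsight does not change the occupancy of later layers. Hence
$$\mathbb E[R_T]\ge\mathrm{Pen}+\mathbb E\sum_t\mathrm{True}_t,\qquad \hat R\ge\mathbb E\sum_t\mathrm{Est}_t . \tag{4}$$
We show that the two sums cannot both be small.

**Bounding the split instance.** Let $\rho_t$ be the probability that $\pi_t$ enters a risky track, and let $e_t=\sum_{k=3}^{L-3}d_t^k$.

**Lemma 8.** *In a live episode of the split instance, for any $\zeta_t\in[0,1]$, we have $\mathrm{True}_t=h\zeta_t\rho_t$ and*
$$\mathrm{Est}_t\ge h\big(w_t/4-\zeta_t-4w_t\rho_t-6e_t-3\gamma|A|\big).$$

*Proof.* The first claim is immediate. For the second, fix one of the $h$ layers and drop the index $t$. Put $\rho_\pm=1-\pi(1|v_\pm)$, so that $\rho=\mu_+\rho_++\mu_-\rho_-$ and $q(r_\pm)=\mu_\pm\rho_\pm$.

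Since $\mathcal P$ is a product and contains $P$, we can follow a maximizer for $u(v_\pm)$ up to layer 3 and follow $P$ afterwards. This gives $u(r_\pm)\ge(\mu_\pm+w_\pm)\rho_\pm$. By Lemma 2(iii), the risky policy's estimated loss in this layer is at most
$$\sum_\pm\frac{\mu_\pm^2}{\mu_\pm+w_\pm}=1-\sum_\pm\frac{\mu_\pm w_\pm}{\mu_\pm+w_\pm}\le1-\frac w4 ,$$
where we used $\mu_\pm\ge1/4$ and $\mu_\pm+w_\pm\le1$.

By the same lemma, the learner's estimated loss in this layer is at least
$$1-\zeta-\sum_{x\in\{s,r_+,r_-\}}\big(u(x)-q(x)\big)-3\gamma|A| .$$
It remains to bound this sum by $4w\rho+6e$.

For $Q\in\mathcal P$, let $Q'$ agree with $Q$ on $Z_0\cup Z_1\cup Z_2$ and with $P$ elsewhere. Then $q^{Q',\pi}(v_\pm)\in[\mu_\pm-w_\mp,\ \mu_\pm+w_\pm]$. Therefore
$$q^{Q',\pi}(r_\pm)-q(r_\pm)\le w_\pm\rho_\pm,\qquad q^{Q',\pi}(s)-q(s)\le w_-\rho_++w_+\rho_- .$$
These three bounds do not depend on $Q$, and they sum to $w(\rho_++\rho_-)\le4w\rho$.

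Finally, $q^{Q',\pi}\le4q$ in layers $k\ge3$, because $\mu_\pm\ge1/4$. Lemma 2(i) then gives $|q^{Q,\pi}(x)-q^{Q',\pi}(x)|\le2e$ for each of the three states. ∎

**Bounding the leak instance.** Now let $e_t'=d_t^0+d_t^1+d_t^2$.

**Lemma 9.** *In a live episode of the leak instance,*
$$6\,\mathrm{True}_t+\mathrm{Est}_t+e_t'+\gamma|A|\ \ge\ \begin{cases}\beta/2&\text{if the episode is wide,}\\-\beta/2&\text{otherwise.}\end{cases}$$

*Proof.* Put $\rho=1-q_t(s)$. Then $\mathrm{True}_t=\rho/2$ and $q_t(r_j)=\rho/n$. Lemma 2(i) gives $\hat q_t(s)\ge1-\rho-e_t'$. Since $u_t(s)\le1$, Lemma 2(iii) shows that the learner's estimated loss at $s$ alone is at least
$$\tfrac12-\rho-e_t'-\gamma|A| .$$
The risky policy's estimated loss is at most its true loss $(1+\beta)/2$. This proves the second case.

Suppose the episode is wide, and fix $j$. Modify $P$ in two ways. At each $z\in Z_1$ whose set meets $W$, use a member of $\mathcal C_t(z)\cap W$. At each state of $U$, send every action to $r_j$. The second change is allowed because these states have never been visited.

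The result lies in $\mathcal P_t$, so $u_t(r_j)\ge\lambda/2$. Hence $\tilde\ell_t(r_j,a)\le2\rho/(n\lambda)$. Since $\beta\le n\lambda$, the risky policy's estimated loss is at most $(1-\beta)/2+2\rho$. Thus $\mathrm{Est}_t\ge\beta/2-3\rho-e_t'-\gamma|A|$. ∎

**Proof of Theorem 5.** For either instance let
$$S=32\,\mathbb E[R_T]+\hat R+\gamma|X||A|T .$$
If $\mathrm{Pen}>T_0/100$, then $S\ge T_0/4$ by (4). Otherwise Lemma 4 applies.

In the split instance $\zeta_t=w_t/8$, so in live episodes Lemma 8 gives
$$32\,\mathrm{True}_t+\mathrm{Est}_t\ge h\,(w_t/8-6e_t-3\gamma|A|).$$
In a wide episode, using a member of $W$ at every pair of $Z_1$ that allows one shows that $w_t\ge\lambda/2$. Summing with (4) and Lemma 2(ii), and including the case of large $\mathrm{Pen}$, we get
$$S\ge\min\Big\{\frac T4,\ h\Big(\frac{3\lambda T}{64}-O\big(L\sqrt{|A|T\iota}\big)\Big)\Big\}. \tag{5}$$
Here $\lambda T=\Omega(n\sqrt{|A|T})$, which dominates the error term by (1). As $h\ge L/6$, we obtain $S=\Omega(\min\{T,L|X|\sqrt{|A|T}\})$.

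In the leak instance, summing Lemma 9 in the same way gives
$$S\ge\tfrac14\min\{1,n\lambda\}\,T_0-O\big(n\sqrt{|A|T_0\iota}\big). \tag{6}$$
Take $T_0=\min\{T,n^3|A|\}$. Then $n\lambda\ge n^3|A|/(1280T_0)\ge1/1280$. By (1), the error term is $O(T_0/\sqrt{C_0})$. So $S=\Omega(\min\{T,|X|^3|A|\})$.

One of the two instances therefore has $S=\Omega(\Lambda)$. ∎

**Lower bounds in Theorem 7(a) and (b).** For the entrywise rule, use $\lambda=\frac1{12}\sqrt{n\iota/m}$ in (5) and treat the leak instance as above. For the total variation rule, use $T_0=T$ and $\lambda=\sqrt{n\iota/m}$ in (6), so that $n\lambda T\ge n^2\sqrt{|A|T\iota/5}$. In both cases the error terms and the quantity (3) are a small fraction of the resulting bound, by (1). ∎

Theorem 6 and the rest of Theorem 7 are proved in Appendix B.

## 5 Conclusion

The leading term in the guarantee of UOB-REPS is tight in every parameter, and it must be accompanied by a term cubic in the number of states. Among admissible rules, the entrywise rule is optimal up to logarithms. An improvement has to leave this class, for example by changing the estimator or by letting one pair's confidence set use other pairs' data.

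Our bounds leave a factor of at most $L$ undetermined when the regret per episode exceeds one. We also do not know whether the full dependence on $|A|$ can be forced by an oblivious adversary.

## A Omitted Details for the Construction

### A.1 Admissibility of the Two Rules

By Theorem 4 of Maurer and Pontil (2009), for $N\ge2$, $\chi>0$ and a fixed $y$, with probability at least $1-4e^{-\chi}$,
$$|p(y)-\bar p(y)|\le\sqrt{\frac{2\bar p(y)\chi}{N-1}}+\frac{7\chi}{3(N-1)}. \tag{7}$$
Taking $\chi=2\iota$ and a union bound over $z,y,N$ shows that the entrywise rule fails with probability at most $4\delta$. For $N\le1$ its set is the whole simplex.

Put $\phi=\sqrt{|X_{k+1}|\iota/\max\{1,N\}}$. By Cauchy–Schwarz, the diameter of the entrywise set is at most $\min\{2,\ 6\phi+19\phi^2\}\le10\phi$.

The total variation set has diameter at most $2\sqrt2\,\phi$. Its validity follows by a union bound from $\Pr[\|\bar p-p\|_1\ge r]\le2^{|X_{k+1}|}e^{-Nr^2/2}$ (Weissman et al., 2003).

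### A.2 Proof of Lemma 2

(i) Let $q^{Q,\pi}(x|y)$ be the probability of reaching $x$ from $y$. Replacing $Q$ by $Q'$ one layer at a time gives
$$q^{Q,\pi}(x)-q^{Q',\pi}(x)=\sum_{k<j}\sum_{z\in Z_k}q^{Q',\pi}(z)\sum_y(Q-Q')(y|z)\,q^{Q,\pi}(x|y). \tag{8}$$
Now use $q^{Q,\pi}(x|y)\in[0,1]$ and $\sum_y(Q-Q')(y|z)=0$.

(ii) Let $\nu_t(z)=\iota/\max\{1,N_t(z)\}$. At the $j$-th visit to $z$ we have $\nu_t(z)\le3\iota/j$. In expectation, $q_t(z)$ may be replaced by the indicator of a visit. Summing over visits and using concavity, for $\theta\in\{1/2,3/4\}$,
$$\mathbb E\sum_{t\le T_0}\sum_{z\in Z_k}q_t(z)\nu_t(z)^\theta=O\big((|X_k||A|\iota)^\theta\,T_0^{1-\theta}\big).$$
The claim follows from the diameter bound and Jensen's inequality. For $\theta=1$, the same count gives $O(|X_k||A|\iota^2)$.

(iii) We have $\tilde\ell_t(x,a)=\ell\,q_t(x,a)/(u_t(x,a)+\gamma)$, and $q_t\le u_t$ in a covered episode. This gives the first claim. Since $\hat q_t\le u_t$, at every pair
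$$\hat q_t\Big(1-\frac{q_t}{u_t+\gamma}\Big)\le u_t-q_t+\gamma .$$
Summing over actions gives the second. ∎

### A.3 Proof of the Key Lemma

For $\sigma\in\{\pm1\}^n$ and $\kappa,\alpha\in(0,1]$ with $m\kappa\alpha^2=n/64$, define
$$p_\sigma(\star)=1-\kappa,\qquad p_\sigma(i,b)=\frac{\kappa(1+\alpha b\sigma_i)}{2n}.$$
Let $p_0$ be given by the same formula with $\alpha=0$. Fix $z\in Z_1$. Draw $\sigma$ uniformly, draw $y_{1:m}$ i.i.d. from $p_\sigma$, and set
$$\Sigma=\{\sigma':p_{\sigma'}\in\mathcal C_z(y_{1:N})\text{ for all }N\le m\}.$$

We first show that $\Sigma$ is large. Let $E$ be the event that $\sigma\in\Sigma$ and $|\Sigma|\le e^{-n/32}2^n$. If the samples were instead drawn from $p_0$, independently of $\sigma$, then $E$ would have probability at most $e^{-n/32}$. Under that law, the likelihood ratio of the actual joint law has second moment $(1+\kappa\alpha^2)^m\le e^{n/64}$. Cauchy–Schwarz gives $\Pr[E]\le e^{-n/128}$.

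Admissibility gives $\Pr[\sigma\notin\Sigma]\le0.01$. So, except with probability $0.01+e^{-n/128}$,
$$|\Sigma|>e^{-n/32}2^n .$$
We work on this event and write $d_H$ for Hamming distance.

*Part (a).* Take $\alpha=1$, $\kappa=n/(64m)$ and $U=\{(i,-\sigma_i):i\le n\}$. Then $p_{\sigma'}(U)=\kappa\,d_H(\sigma,\sigma')/n$, and in particular $p_\sigma(U)=0$. By Hoeffding's inequality, at most $e^{-n/8}2^n$ points lie within distance $n/4$ of $\sigma$. So some $\sigma'\in\Sigma$ has $p_{\sigma'}(U)\ge\kappa/4=\lambda$.

*Part (b).* Take $\kappa=1$ and $\alpha=\frac18\sqrt{n/m}$. Draw an independent uniform $f\in\{\pm1\}^n$ and let $F=\{(i,f_i):i\le n\}$. Then
$$p_{\sigma'}(F)=\tfrac12+\alpha\big(\tfrac12-d_H(\sigma',f)/n\big)\in[\tfrac14,\tfrac34].$$

Given $\Sigma$, let $M$ be the mean of $d_H(f,\Sigma)$. McDiarmid's inequality bounds the probability of a one-sided deviation by $r$ from this mean by $e^{-2r^2/n}$. The lower tail gives $e^{-n/32}<e^{-2M^2/n}$, so $M<n/8$. The upper tail then gives $d_H(f,\Sigma)\le n/4$, except with probability $e^{-n/32}$.

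Also $d_H(\sigma,f)\ge3n/8$, except with probability $e^{-n/32}$. When both hold, some $\sigma'\in\Sigma$ has $p_{\sigma'}(F)-p_\sigma(F)\ge\alpha/8=\lambda$.

In both parts, the tape of $z$ excludes $W$ with probability at most $0.01+3e^{-n/128}\le0.02$. Average over $z\in Z_1$, fix $\sigma$ (and $f$) for which the average is at most $0.02$, and take $p=p_\sigma$.

*The total variation rule.* Let $p$ be the point mass at $\star$ and $U=X_2\setminus\{\star\}$. For $1\le N\le m$, the set is a ball around $p$ of radius at least $2\sqrt{n\iota/m}$. It therefore meets $W$.

*The entrywise rule.* Let $p$ be uniform on $X_2\setminus\{\star\}$ and $F=\{(i,+1):i\le n\}$. Apply (7) with $\chi=\iota$ to one tape. With probability at least $1-4\delta$, we have $|p(y)-\bar p(y)|\le\epsilon(y)/\sqrt2$ for all $y$ and all $N\le m$.

On this event $\epsilon(y)\ge\frac12\sqrt{p(y)\iota/m}$. If $\bar p(y)\ge p(y)/2$, this follows from the definition of $\epsilon$. Otherwise $\epsilon(y)\ge p(y)/2$, and we use $m\ge2n\iota$.

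Every coordinate other than $\star$ can therefore move by $\frac18\sqrt{\iota/(2nm)}$ without leaving the set or becoming negative. Raise the coordinates in $F$ by this amount and lower the other $n$. The mass of $F$ grows by at least $\frac1{12}\sqrt{n\iota/m}$. ∎

## B Omitted Details for the Analysis

### B.1 Arbitrary Tuning

**Lemma 10.** *Under the assumptions of Theorem 6,*
$$\mathcal R=\Omega\big(\min\{T,\ L/\eta+(\eta+\gamma)|X||A|T\}\big).$$

This implies Theorem 6. Either $\mathcal R=\Omega(T)$, or (2) gives $\hat R+\gamma|X||A|T=O(\mathcal R\ln(|X||A|))$ and Theorem 5 applies.

*Proof.* All losses below vanish in uncovered episodes. Suppose $x$ is reachable and the next layer is a singleton. Then the feasible set constrains $(q(x,a))_a$ only through its sum. In covered episodes $\hat q_t(x)>0$, because the Pythagorean inequality keeps $D(q\|\hat q_t)$ finite for every $q\in\Delta(P)$. Hence in these episodes
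$$\pi_t(a|x)\propto e^{-\eta\hat L_t(x,a)},\qquad \hat L_t=\sum_{t'<t}\hat\ell_{t'} .$$

*The term $L/\eta$.* Let $X_0,\dots,X_{L-2}$ be singletons. In the first $L-2$ layers, give action 1 loss 0 and all other actions loss 1. Then $\mathbb E\hat L_t(x,2)\le t-1$, and in covered episodes
$$\pi_t(1|x)\le\frac1{1+e^{-\eta\hat L_t(x,2)}}\le\frac12+\frac{\eta\hat L_t(x,2)}4 .$$
Each episode $t\le1+1/\eta$ thus has expected regret at least $0.24$ per layer. So $\mathcal R=\Omega(L\min\{T,1/\eta\})$.

For the other two terms, let $x_0$ lead uniformly to $n$ states, followed by a singleton layer. Call an episode *active* if it is covered and $u_t(x)\le2/n$ for all $x\in X_1$. In covered episodes $u_t(x)\le1/n+d_t^0$. By Lemma 2(ii), the expected number of episodes with $d_t^0>1/n$ is $O(\sqrt{n^3|A|T\iota})\le T/4$.

So at least $T/2$ episodes are active in expectation. Losses are placed only on $X_1$ and only in active episodes. A *draw* means the action taken in layer 1 of an active episode.

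*The term $\gamma|X||A|T$.* Assume $\gamma>0$. Give action 1 loss $1/2$ and all other actions loss 1. Put
$$\theta=\frac{\gamma n}{2(2+\gamma n)}\in\big[\tfrac16\min\{1,\gamma n\},\ \tfrac12\big].$$
Fix $x$ and $a\ne1$, and let $K_a$ and $K_1$ count the draws of these actions at $x$. A draw of $a$ adds at most $1/\gamma$ to $\hat L(x,a)$. A draw of action 1 adds at least $\theta/\gamma$ to $\hat L(x,1)$.

Thus $\pi_t(a|x)\ge\pi_t(1|x)$ whenever $K_a\le\theta K_1$. In terms of the final counts, the expected number of draws of action 1 at such times is at most $\mathbb EK_a$. The number at other times is at most $\lceil K_a/\theta\rceil\le2K_a/\theta$. Hence $\mathbb EK_a\ge\theta\,\mathbb EK_1/3$.

Sum over $a\ne1$ and $x$. Since there are at least $T/2$ draws in expectation, the expected number of draws other than action 1 is $\Omega(\min\{1,\theta|A|\}T)$. Each costs regret $1/2$, so $\mathcal R=\Omega(\min\{T,\gamma|X||A|T\})$.

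*The term $\eta|X||A|T$.* By the previous case we may assume $\gamma\le1/(n|A|)$. Group the actions into $k=\lfloor|A|/2\rfloor$ blocks of two. At state $x$, call a block *heavy* if its mass under $\pi_t(\cdot|x)$ exceeds $2/k$, and *light* otherwise.

Give loss 1 to both actions of each heavy block, to the more likely action of each light block, and to the leftover action if there is one. Ties are broken arbitrarily, and all other losses are zero. We compare with the policy that is uniform on the $2k$ grouped actions.

If the heavy blocks have total mass $M$, the comparator's loss at $x$ is at most $\frac12+\frac M4$. In a light block whose two probabilities have log-ratio $g$, the learner's conditional loss is $\frac12+\frac12\tanh(|g|/2)$.

Put $\xi=\eta n|A|/13$. Call a draw *idle* if it falls in a light block with $|g|<\xi/2$. Let $I$ and $J$ be the expected numbers of idle and other draws. The preceding bounds give
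$$\mathbb E[R_T]\ge\tfrac14\tanh(\xi/4)\,J .$$

In a light block $u_t(x,a)+\gamma\le13/(n|A|)$. An idle draw selects the action with loss 1 with conditional probability at least $1/2$. In that case $g$ moves by at least $\xi$, so the next draw from that block at that state is not idle.

Hence $J\ge I/2-nk$. Together with $I+J\ge T/2$, this gives $J\ge T/7$. So $\mathcal R=\Omega(\min\{T,\eta|X||A|T\})$. ∎

### B.2 Upper Bounds in Theorem 7

Setting the losses to zero in uncovered episodes changes the expected regret by at most $8\delta LT\le8L$, so we assume this is done. Let $\omega_t=\sum_x(u_t(x)-q_t(x))$ in covered episodes and $\omega_t=0$ otherwise.

We use the decomposition of Jin et al. (2020):
$$\langle q_t-q,\ell_t\rangle=\langle q_t-\hat q_t,\ell_t\rangle+\langle\hat q_t,\ell_t-\hat\ell_t\rangle+\langle\hat q_t-q,\hat\ell_t\rangle+\langle q,\hat\ell_t-\ell_t\rangle .$$
In a covered episode, the first term is at most $\sum_z(u_t-\hat q_t)(z)=\omega_t$. The second has conditional mean at most $\omega_t+\gamma|X||A|$, as in Lemma 2(iii). The third is controlled by $\hat R$.

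For the fourth, following Neu (2015), the inequality $2\gamma\ell/(u+\gamma)\le\ln(1+2\gamma\ell/u)$ gives $\mathbb E_te^{2\gamma\hat\ell_t(z)}\le e^{2\gamma\ell_t(z)}$. Hence
$$\mathbb E\max_z\sum_t(\hat\ell_t-\ell_t)(z)\le\frac{\ln(|X||A|)}{2\gamma}.$$
Every $q$ has total mass $L$. With the default tuning we conclude that
$$\mathbb E[R_T]\le2\,\mathbb E\sum_t\omega_t+O\big(\sqrt{L|X||A|T\iota}\big). \tag{9}$$

**The total variation rule.** Lemma 2(i) gives $\omega_t\le|X|\sum_kd_t^k$. Lemma 2(ii) and $\sum_k\sqrt{|X_k||X_{k+1}|}\le|X|$ finish part (b).

**The entrywise rule.** Fix a covered episode and drop $t$. Solving $\bar p\le P+\epsilon$ for $\bar p$ shows, as in Lemma 8 of Jin et al. (2020), that every $Q\in\mathcal P$ satisfies
$$|(Q-P)(y|z)|=O\big(\sqrt{P(y|z)\nu(z)}+\nu(z)\big).$$
Define
$$B_k=|X_{k+1}|\sum_{z\in Z_k}q(z)\nu(z),\qquad D_j(y)=\sum_{z'\in Z_j}q(z'|y)\operatorname{diam}\mathcal C(z') .$$
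For $y\in X_{k+1}$, Lemma 2(i) started at $y$ gives $q^{Q,\pi}(x|y)\le q(x|y)+\sum_{j>k}D_j(y)$.

Apply (8) with $Q'=P$. Use the last bound for the square-root part of $|Q-P|$, and $q^{Q,\pi}(x|y)\le1$ for the other part. This yields
$$u(x)-q(x)=O\Big(\sum_k\sum_{z\in Z_k,\,y}q(z)\sqrt{P(y|z)\nu(z)}\,\Big(q(x|y)+\sum_{j>k}D_j(y)\Big)+\sum_kB_k\Big).$$
By Cauchy–Schwarz, Jensen's inequality and the diameter bound,
$$\sum_{z\in Z_k,\,y}q(z)\sqrt{P(y|z)\nu(z)}\,D_j(y)\le\sqrt{B_k}\,\Big(\sum_{y\in X_{k+1}}q(y)D_j(y)^2\Big)^{1/2}\le10\sqrt{B_kB_j}.$$
Summing over $x$ and using $\sum_xq(x|y)\le L$, we obtain
$$\omega=O\Big(L\sum_k\sum_{z\in Z_k}q(z)\sqrt{|X_{k+1}|\nu(z)}+|X|\Big(\sum_k\sqrt{B_k}\Big)^2\Big).$$

Now sum over $t$ and use the counts in Appendix A.2. The first term contributes $O(L|X|\sqrt{|A|T\iota})$ in expectation. For the second, Minkowski's inequality gives
$$\Big(\mathbb E\sum_t\Big(\sum_k\sqrt{B_{t,k}}\Big)^2\Big)^{1/2}\le\sum_k\Big(\mathbb E\sum_tB_{t,k}\Big)^{1/2}=O\big(|X|\sqrt{|A|}\,\iota\big).$$
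It therefore contributes $O(|X|^3|A|\iota^2)$. With (9), this finishes part (a). ∎

### B.3 Oblivious Adversaries

We prove Theorem 7(c). When $|A|=2$ we have $m\ge2T_0/n$. By the proof of Lemma 4, with probability at least $1-5/T$ the first $T_0$ episodes are all covered and no pair becomes saturated in them.

Thus $\mathrm{Pen}\le5$ and Lemma 4 applies. Moreover, dropping the layer-1 losses and treating every episode $t\le T_0$ as live changes the expected regret by only $O(L)$.

After this change, the leak instance with $T_0=\min\{T,2n^3\}$ uses one loss function for $T_0$ episodes and zero afterwards. By (6) and (3), its expected regret is at least
$$\Omega(T_0)-O\big(|X|\sqrt{T/C_0}\big)-O(L).$$

In the split instance, take $\lambda=\frac1{12}\sqrt{n\iota/m}=\Theta(n\sqrt{\iota/T})$ and replace the adaptive gap by the constant $\zeta_t=\lambda/16$. The sums below run over live episodes. Since $w_t\ge\lambda/2$ in wide episodes,
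$$\mathbb E\sum_t\Big(\frac{w_t}4-\zeta_t\Big)\ge\frac{3\lambda T}{32}-\frac{\lambda T}{16}=\frac{\lambda T}{32}.$$
Combine this with Lemma 8 and (4), absorbing the error terms by (1) and (3). We get $\mathbb E\sum_tw_t\rho_t=\Omega(\lambda T)$.

Lemma 2(i) gives $w_t\le d_t^0+d_t^1+d_t^2$, so Lemma 2(ii) gives $\mathbb E\sum_tw_t^{3/2}=O(\lambda^{3/2}T)$. By Hölder's inequality and $\rho_t\le1$,
$$\mathbb E\sum_tw_t\rho_t\le O(\lambda T^{2/3})\,\Big(\mathbb E\sum_t\rho_t\Big)^{1/3}.$$
Hence $\mathbb E\sum_t\rho_t=\Omega(T)$. The expected regret is at least
$$\frac{h\lambda}{16}\,\mathbb E\sum_t\rho_t=\Omega\big(L|X|\sqrt{T\iota}\big).$$
After the change above, this instance uses a single loss function in all episodes. Its bound dominates the terms subtracted in the leak instance, so the harder of the two instances proves part (c). ∎
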